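\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\gn}[1]{[\![#1]\!]}

\begin{document}

\title{Stabilizability and the infinite horizon maximum principle for
forward-backward stochastic differential equations with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinite horizon control of forward-backward stochastic differential
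equations with delay and jumps, under partial information and with a convex
control set. We prove a necessary maximum principle in which the existence of the
adjoint processes and their transversality are conclusions. Instead of a large
discount rate, we assume that the controller can stabilize the linearized forward
equation in a weighted mean square sense. The dynamics have bounded and uniformly
continuous derivatives, the driver is strictly monotone with a bounded free term,
and the running reward satisfies an integrability and a recovery condition. For
uniformly interior controls that do not enter the noise, stabilizability is
equivalent to existence and uniqueness of the adjoint processes for all rewards of
a specified class that make the control critical. For concave problems with a
coercivity property, we prove a sufficient maximum principle in which a sharp
growth condition replaces transversality. As an application we find the exact
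information lag up to which a linear cash flow with delay is stabilizable.
\end{abstract}

\textsf{[2020]MSC: 93E20; 93E15; 60H10; 49K45; 34K50}

\section{Introduction}

Recursive utility \cite{DE} turns a consumption problem into a control problem for
a forward-backward stochastic differential equation (FBSDE). Maximum principles for
such systems go back to \cite{Pe}. On a finite horizon the theory now covers delay
and nonconvex control sets, see \cite{MSWZ} and \cite{Li}.

On an infinite horizon the adjoint equation has no terminal value, and the obvious
substitutes can fail \cite{Hal}. Agram and \O ksendal \cite{AO}, building on
\cite{AHOP}, gave a sufficient and a necessary maximum principle for FBSDEs with
delay, jumps and partial information. Their Theorems 3.1 and 4.1 assume that the
adjoint processes exist and that two transversality conditions hold for every
perturbation of the control. Theorem 4.1 also assumes that the derivative processes
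exist and are integrable. Transversality remains a hypothesis in the recent
extension \cite{DHY}.

For nonlinear systems, adjoint processes have been constructed under a large
discount rate or under monotonicity conditions, see \cite{MV}, \cite{OV},
\cite{Ha}, \cite{ZS} and, in discrete time, \cite{CZ}. The closest result for delay
equations is Theorem 4.1 in \cite{Ha}, where the discount rate must exceed a
threshold computed from the Lipschitz constants. Such conditions make the linearized
equation stable after discounting. Systems that are only stabilizable are treated in
\cite{SY} and \cite{LY} in the linear-quadratic case, and in \cite{Sa} for a
deterministic regulator problem.

Our main result, Theorem \ref{nec}, replaces stability by stabilizability for
nonlinear FBSDEs with delay, jumps and partial information. It produces the adjoint
processes and proves their transversality. For triangular systems with
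unconstrained control and a small information lag it applies at every positive
discount rate, however large the Lipschitz constants are (Corollary \ref{tri}).
Theorem \ref{exact} is a converse, valid for uniformly interior controls that do not
enter the noise. Theorem \ref{cash} finds the critical information lag for the cash
flow of \cite{AO} with constant coefficients.

On the sufficient side, we show that the transversality conditions of \cite{AO} need
an additional memory term. Under a coercivity assumption they can be dropped in
favour of a sharp growth condition on the adjoint processes (Theorem \ref{suf}).

Two difficulties in the necessary principle have no deterministic counterpart.
First, a stabilized perturbation still leaves the region where the linearization is
valid with positive probability, and the controller may not see this happen. We show
that for a perturbation of size $\varepsilon$ this event has weighted probability
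$o(\varepsilon^{2})$. Second, the usual $L^{2}$ estimate for the backward equation
needs a large discount rate. We prove an estimate at every positive rate, using a
random weight adapted to the driver.

The tools have classical sources. Stabilizability serves as a constraint
qualification in the sense of Zowe and Kurcyusz \cite{ZK}, and we use the iteration
of Lyusternik and Graves \cite{Gr}. Bounded solutions of the backward equation are
constructed as by Briand and Hu \cite{BH}. Exponential test functions for backward
equations come from Kobylanski \cite{Ko}. The growth condition in Theorem \ref{suf}
is modelled on the test for principal solutions in \cite[Chapter XI]{Har}.

The necessary principle needs the assumptions $(A_1)$--$(A_4)$ of Section 4. They
allow quadratic running costs in the situations of Proposition \ref{crit}(c). They
exclude the logarithmic driver of the example in \cite{AO} and the non-Lipschitz
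drifts of \cite{OV}, and we leave these cases open.

\section{Setting of the problem}

Let $B$ be an $l$-dimensional Brownian motion and $\tilde N(dt,da)$ an independent
compensated Poisson random measure with L\'evy measure $\nu$ on
$\R_0=\R\setminus\{0\}$. Let $\mathbb F=(\F_t)$ be their augmented filtration. The
controller observes a subfiltration $\mathbb E=(\cE_t)$ satisfying the usual
conditions. A \emph{control} is an $\mathbb E$-predictable process $u$ with values
in a closed convex set $\cU\subseteq\R^m$ such that $E\int_0^T|u|^2dt<\infty$ for
all $T$. Fix $\delta,\rho>0$ and a continuous function $X_0:[-\delta,0]\to\R^n$.

\medskip
FORWARD EQUATION:
\begin{equation}\label{fwd}
dX(t)=b(t,\zeta(t))dt+\sigma(t,\zeta(t))dB(t)
+\int_{\R_0}\theta(t,\zeta(t),a)\tilde N(dt,da),\quad t\ge0,
\end{equation}
with $X=X_0$ on $[-\delta,0]$. Here $\zeta=(\bX,u)$, $\bX=(X,X_1,X_2)$ and
\[
X_1(t)=X(t-\delta),\qquad X_2(t)=\int_{t-\delta}^te^{-\rho(t-s)}X(s)ds .
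\]

BACKWARD EQUATION, for a real process $Y$ and on every bounded interval:
\begin{equation}\label{bwd}
dY(t)=-g(t,\zeta(t),Y(t),Z(t))dt+Z(t)\cdot dB(t)+\int_{\R_0}K(t,a)\tilde N(dt,da).
\end{equation}

We put $\Theta=(Y,Z,K)$ and maximize
\begin{equation}\label{J}
J(u)=E\Big[\int_0^\infty f(t,\zeta(t),\Theta(t))dt\Big]+h(Y(0)).
\end{equation}
A control is \emph{admissible} if (\ref{fwd})--(\ref{bwd}) has a solution with
$E\int_0^\infty|f|dt<\infty$. One solution is fixed for each control; in Sections 4
and 5 it is the one with bounded $Y$.

The map $F=(b,\sigma,\theta)$ takes values in the Hilbert space
$\mathbb V=\R^n\times\R^{n\times l}\times L^2(\nu;\R^n)$. We use $|\cdot|$ and a dot
for the norm and inner product of such spaces. The coefficients $F,g,f$ are
predictable in $(t,\omega)$ and $C^1$ in $\zeta=(\bx,u)$ and $\Theta=(y,z,k)$, and
$h$ is $C^1$. Subscripts denote derivatives. In integrands and conditional
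expectations we always take predictable versions, and ``a.e.'' refers to
$dt\otimes dP$.

With $\Pi=(p,q,r)\in\mathbb V$, the Hamiltonian is
\[
H(t,\zeta,\Theta,\lambda,\Pi)=f(t,\zeta,\Theta)+\lambda g(t,\zeta,y,z)+\Pi\cdot F(t,\zeta).
\]
Fix an admissible control $\hat u$. A hat means evaluation along $\hat u$. For
another control $u$ we write $\Delta X=X-\hat X$, $\Delta f=f-\hat f$, and so on.

\medskip
ADJOINT FORWARD EQUATION:
\begin{equation}\label{adjf}
d\lambda(t)=\hat H_y(t)dt+\hat H_z(t)\cdot dB(t)+\int_{\R_0}\hat H_k(t,a)\tilde N(dt,da),
\qquad\lambda(0)=h'(\hat Y(0)).
\end{equation}

ADJOINT BACKWARD EQUATION:
\begin{equation}\label{adjb}
dp(t)=-G(t)dt+q(t)dB(t)+\int_{\R_0}r(t,a)\tilde N(dt,da),
\end{equation}
where
\[
G(t)=E\Big[\hat H_x(t)+\hat H_{x_1}(t+\delta)
+\int_t^{t+\delta}e^{-\rho(s-t)}\hat H_{x_2}(s)ds\,\Big|\,\F_t\Big].
\]
No condition at infinity is included in (\ref{adjb}). We use the conditional maximum
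principle in its first order form
\begin{equation}\label{mp}
E[\hat H_u(t)\mid\cE_t]\cdot(u_0-\hat u(t))\le0\quad\text{for all }u_0\in\cU,\ \text{a.e.}
\end{equation}

An \emph{It\^o process} has the form
$d\xi=c^bdt+c^\sigma dB+\int c^\theta\tilde N(dt,da)$, and we denote the triple
$(c^b,c^\sigma,c^\theta)$ by $\dot\xi$. Thus (\ref{fwd}) reads $\dot X=F$. A process
$\xi$ on $[0,\infty)$ is extended by zero to negative times, $\bxi=(\xi,\xi_1,\xi_2)$
is defined like $\bX$, and
\[
\xi^*(t)=\operatorname*{ess\,sup}_{t-\delta<s<t}|\xi(s)|.
\]

A \emph{weight} is a positive process with $dW=W(\iota\,dt+\varsigma\cdot dB)$, where
$\iota$ and $\varsigma$ are bounded and predictable. Then $1/W$ is also a weight. Put
\[
\|\xi\|^2=E\int_0^\infty W|\xi|^2dt,\qquad
\|\pi\|_\circ^2=E\int_0^\infty\frac{|\pi|^2}{W}dt,\qquad
\langle\pi,\xi\rangle=E\int_0^\infty\pi\cdot\xi\,dt .
\]
The constant $C$ may change from line to line.

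\begin{lemma}\label{wt}
Let $W$ be a weight and $T<\infty$.
\begin{enumerate}
\item[(a)] If $\tau$ is a stopping time and $s\in[0,T]$ is $\F_\tau$-measurable, then
\[
C^{-1}W(\tau)\le E[W(\tau+s)\mid\F_\tau]\le CW(\tau)\quad\text{on }\{\tau<\infty\}.
\]
Moreover $\|\bxi\|\le C\|\xi\|$ for adapted $\xi$, and
$\|G\|_\circ\le C\|\hat H_{\bx}\|_\circ$. When these are finite,
$\langle\hat H_{\bx},\bxi\rangle=\langle G,\xi\rangle$.
\item[(b)] If $\xi$ is an It\^o process and $0\le s\le t\le s+T$, then
\begin{equation}\label{inc}
E\Big[W(t)\sup_{s\le s'\le t}|\xi(s')-\xi(s)|^2\Big]\le CE\int_s^tW|\dot\xi|^2ds'.
\end{equation}
Hence $\|\xi^*\|\le\|\xi\|+C\|\dot\xi\|$. If the right side is finite, then
$E[W(t)|\xi(t)|^2]\to0$ as $t\to\infty$.
\item[(c)] If $\xi,\pi$ are It\^o processes and
$\|\dot\xi1_{[0,T]}\|+\|\dot\pi1_{[0,T]}\|_\circ<\infty$, then on $[0,T]$ the drift
of $\pi\cdot\xi$ is integrable and its local martingale part is a martingale.
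\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ratio $W(\tau+s)/W(\tau)$ is a stochastic exponential with conditional mean
one, times a factor bounded above and away from zero. The norm bounds follow by
conditioning and the conditional Cauchy--Schwarz inequality. The identity is
Fubini's theorem.

(b) Change the measure by the stochastic exponential of $\int_s^t\varsigma\cdot dB$.
This leaves $\tilde N$ compensated and adds $c^\sigma\varsigma$ to the drift of $\xi$.
Doob's inequality for $W(s)^{1/2}(\xi-\xi(s))$ under the new measure gives
(\ref{inc}). Taking $s=(t-\delta)^+$ and integrating in $t$ bounds $\|\xi^*\|$.
Averaging over $s\in[t-1,t]$ and using (a) gives
$E[W(t)|\xi(t)|^2]\le CE\int_{t-1}^tW(|\xi|^2+|\dot\xi|^2)ds$, which tends to zero.

(c) Apply (b) to $\xi$ with the weight $W$ and to $\pi$ with the weight $1/W$. This
shows that the drift is integrable, and that
$\Psi=W(T)\sup_{[0,T]}|\xi|^2+W(T)^{-1}\sup_{[0,T]}|\pi|^2$ is integrable. By (a),
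$|\pi(\tau)\cdot\xi(\tau)|\le CE[\Psi\mid\F_\tau]$ for all stopping times
$\tau\le T$, so these variables are uniformly integrable.
\end{proof}

\section{Sufficient maximum principle under a growth condition}

In this section $\cA$ is any family of admissible controls containing $\hat u$, and
$(\lambda,\Pi)$ solves (\ref{adjf})--(\ref{adjb}). For $u\in\cA$ we define the
concavity gap and the boundary term by
\begin{align*}
\mathcal C(T)&=E\int_0^T\{\hat H_\zeta\cdot\Delta\zeta+\hat H_\Theta\cdot\Delta\Theta-\Delta H\}dt,\\
\mathcal B(T)&=E\Big[p(T)\cdot\Delta X(T)-\lambda(T)\Delta Y(T)
+\int_{T-\delta}^T\pi(T,t)\cdot\Delta X(t)dt\Big],\qquad T\ge\delta.
\end{align*}
Here both terms of $\Delta H$ use the same $(\lambda,\Pi)$, and
\[
\pi(T,t)=E\Big[\hat H_{x_1}(t+\delta)+\int_T^{t+\delta}e^{-\rho(s-t)}\hat H_{x_2}(s)ds\,\Big|\,\F_t\Big].
\]

\begin{theorem}\label{suf}
Suppose that (\ref{mp}) holds, together with the following.
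\begin{description}
\item[$(H_1)$] (Concavity) The functions $h$ and
$(\zeta,\Theta)\mapsto H(t,\zeta,\Theta,\lambda(t),\Pi(t))$ are concave.
\item[$(H_2)$] (Local integrability) For some weight $W$, for instance $W=1$, and all
$u\in\cA$ and $T<\infty$,
\[
\|(\Delta u,\Delta\dot X,\Delta\dot Y)1_{[0,T]}\|
+\|(\hat H_\zeta,\hat H_\Theta,q,r)1_{[0,T]}\|_\circ<\infty .
\]
\end{description}
Then $\hat u$ is optimal in $\cA$ under either of the following conditions.
\begin{description}
\item[$(H_3)$] (Transversality) $\limsup_{T\to\infty}\mathcal B(T)\ge0$ for all $u\in\cA$.
\item[$(H_4)$] (Coercivity and growth) There are positive predictable processes
$c_1,c_2$ such that for each $u\in\cA$, with a constant $C_u$,
\begin{equation}\label{coer}
A(T):=E\int_0^T\{c_1|\Delta X|^2+c_2|\Delta Y|^2\}dt\le C_u(1+\mathcal C(T))\quad\text{for all }T,
\end{equation}
and such that $\int_{T_0}^\infty dT/\mathcal N(T)=\infty$ for all $T_0\ge\delta$, where
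\[
\mathcal N(T)=E\Big[\frac{|p(T)|^2}{c_1(T)}+\frac{\lambda(T)^2}{c_2(T)}
+\int_{T-\delta}^T\frac{|\pi(T,t)|^2}{c_1(t)}dt\Big].
\]
\end{description}
\end{theorem}

Inequality (\ref{coer}) holds if $H+c_1|x|^2+c_2y^2$ is concave. In that case $(H_4)$
does not involve the competing controls. It does not ask for any decay, since
$\mathcal N(T)=O(T\log T)$ is enough.

\begin{proof}
Let $u\in\cA$. By It\^o's formula and the definition of $H$, the drift of
$p\cdot\Delta X-\lambda\Delta Y$ is
$\Delta H-\Delta f-\hat H_\Theta\cdot\Delta\Theta-G\cdot\Delta X$. By Fubini's theorem,
\[
E\int_0^T\{G\cdot\Delta X-\hat H_{\bx}\cdot\Delta\bX\}dt=E\int_{T-\delta}^T\pi(T,t)\cdot\Delta X(t)dt.
\]
Hence $(H_2)$ and Lemma \ref{wt} give
\[
E\int_0^T\Delta f\,dt+\lambda(0)\Delta Y(0)=-\mathcal C(T)-\mathcal B(T)+E\int_0^T\hat H_u\cdot\Delta u\,dt .
\]
The last term is nonpositive by (\ref{mp}). By $(H_1)$ we have $\mathcal C\ge0$ and
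$\Delta h\le\lambda(0)\Delta Y(0)$.

Suppose that $J(u)>J(\hat u)$. Then there are $\varepsilon>0$ and $T_0\ge\delta$ with
\[
-\mathcal B(T)\ge\varepsilon+\mathcal C(T),\qquad T\ge T_0 .
\]
This contradicts $(H_3)$. Under $(H_4)$ it gives
$|\mathcal B(T)|\ge\varepsilon'(1+A(T))$ for some $\varepsilon'>0$. For almost all
$T$ with $\mathcal N(T)<\infty$, the Cauchy--Schwarz inequality gives
$\mathcal B(T)^2\le\mathcal N(T)\{A'(T)+A(T)-A(T-\delta)\}$. Since $A$ is
nondecreasing, for almost all $T\ge T_0$
\[
\frac{\varepsilon'^2}{\mathcal N(T)}\le\frac{A'(T)}{(1+A(T))^2}+\frac1{1+A(T-\delta)}-\frac1{1+A(T)} .
\]
The integral of the right side is at most $1+\delta$, which contradicts $(H_4)$.
\end{proof}

In the next two examples $n=m=1$, $X_0=0$, $\sigma=\theta=g=h=0$ and $Y=0$.

\begin{example}
The growth condition is sharp. Let $\mathcal N_0$ be positive and continuous, with
$\int_0^\infty dT/\mathcal N_0(T)<\infty$. Take $\cU=\R$, $b=u1_{[0,1]}(t)$ and
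$f=u1_{[0,1]}(t)-x^2/\mathcal N_0(t)$. Then $\hat u=0$, $\lambda=0$, $\Pi=(-1,0,0)$
satisfy (\ref{mp}), $(H_1)$, $(H_2)$ and (\ref{coer}) with
$c_1=c_2=1/\mathcal N_0$, and $\mathcal N=\mathcal N_0$. But $J(u)>0=J(\hat u)$ for
small constant $u>0$.
\end{example}

\begin{example}
The term with $\pi$ cannot be omitted. Take $\rho=1$, $\cU=[0,1]$,
$b=-x+e^{-2t}u$ and $f=e^{t-\delta}x_1-e^tx_2/\delta$. For every control,
$(\lambda,\Pi)=0$ solves the adjoint equations, and then $H=f$ is linear and
independent of $u$. So every control satisfies all hypotheses of Theorem 3.1 in
\cite{AO}. However, with $V(t)=e^tX(t)=\int_0^{t^+}e^{-s}u(s)ds$,
\[
J(u)=-\frac1\delta E\int_0^\infty\!\int_{t-\delta}^t\{V(s)-V(t-\delta)\}ds\,dt
=-\frac\delta2E\int_0^\infty e^{-s}u(s)ds,
\]
and only $u=0$ is optimal. That theorem therefore needs a correction such as $(H_3)$.
\end{example}

\section{Necessary conditions of optimality for stabilizable systems}

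We now drop concavity, and we no longer assume that (\ref{adjb}) has a suitable
solution. From here on $\cA$ is the set of all admissible controls. Bounds and moduli
of continuity are uniform in $(t,\omega)$, and conditions on $f$ and $g$ are imposed
only for $u\in\cU$.

\begin{description}
\item[$(A_1)$] $F_\zeta$ is bounded and uniformly continuous on $\R^{3n}\times\R^m$,
and $E\int_0^T|F(t,0)|^2dt<\infty$ for all $T$.
\item[$(A_2)$] The functions $g_y$, $g_z$ and $g(t,\zeta,0,0)$ are bounded by $L$, and
$g_y\le-\alpha$ for some $\alpha>0$. On the set $|y|\le L/\alpha$, the gradient of $g$
is bounded and uniformly continuous, and $g(t,\zeta,y,z)-g(t,\zeta',y,z)$ is bounded.
\end{description}
We call $\alpha$ the discount rate.

For every control, (\ref{fwd}) has a unique solution by the Lipschitz property.
Equation (\ref{bwd}) has a unique solution with $Y$ bounded and $(Z,K)$ square
integrable on bounded intervals, and $|Y|\le L/\alpha$. We recall the argument of
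\cite{BH}. A Lipschitz backward equation with jumps on $[0,i]$ and terminal value $0$
has a unique square integrable solution $\Theta^i$ \cite{TL}. Linearization in $(y,z)$
and Girsanov's theorem give $|Y^i|\le L/\alpha$ and
$|Y^j(t)-Y^i(t)|\le(L/\alpha)e^{-\alpha(i-t)}$ for $t\le i\le j$. The standard $L^2$
estimate then shows that $\Theta^i$ converges on bounded intervals. The same
linearization gives uniqueness.

A weight $W$ is \emph{compatible} with $\hat u$ if, for some $\varepsilon_0>0$ and all
stopping times $\tau$,
\begin{gather}
\iota-2\hat g_y-|\varsigma-\hat g_z|^2\ge\varepsilon_0,\label{W1}\\
E\Big[\int_\tau^\infty W\,dt\,\Big|\,\F_\tau\Big]\le CW(\tau)\quad\text{on }\{\tau<\infty\}.\label{W2}
\end{gather}
Compatible weights exist for every $\alpha>0$. One is given by $\iota=\hat g_y$,
$\varsigma=\hat g_z$. For any $\kappa>0$ there is also one that dominates
$e^{-\kappa t}$, namely $W=V+e^{-\kappa t}$ with
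\[
dV=\{\hat g_yV+(\kappa+L^2)e^{-\kappa t}\}dt+V\hat g_z\cdot dB,\qquad V(0)=1 .
\]
Indeed, with $s=e^{-\kappa t}/W$ the left side of (\ref{W1}) is
$-\hat g_y(1+s)+L^2s-|\hat g_z|^2s^2\ge\alpha$, and
$\alpha E[\int_\tau^\infty Vdt\mid\F_\tau]\le V(\tau)+Ce^{-\kappa\tau}$. The weight
$e^{-\kappa t}$ itself is compatible if $0<\kappa<2\alpha-\sup|g_z|^2$. We fix any
compatible weight.

\begin{description}
\item[$(A_3)$] There is a predictable process $\ell$ with $\|\ell\|_\circ<\infty$ such
that $|f_\Theta|\le\ell(t)$ everywhere, and
$|f_\zeta(t,\zeta,\hat\Theta(t))|\le\ell(t)$ when $|\zeta-\hat\zeta(t)|\le1$.
\end{description}

A \emph{variation} is a pair $(u,\tau)$ of a control and an $\mathbb F$-stopping time
such that $|\Delta\zeta|\le1$ a.e.\ on $[0,\tau)$. Its exit mass $M$ and its size $D$ are
\[
M=E[W(\tau)(1+|\Delta X(\tau)|^2);\,\tau<\infty],\qquad
D^2=\|\Delta\zeta1_{[0,\tau]}\|^2+M .
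\]
By (\ref{W2}), $\|1_{(\tau,\infty)}\|^2\le CM$. For $u\in\cA$, the reward gained after
$\tau$ is measured by
\[
\mathcal R(u,\tau)=E\int_\tau^\infty\{f(t,\zeta(t),\hat\Theta(t))-\hat f(t)\}dt .
\]
Lemma \ref{back} below shows that $\langle\ell,|\Delta\Theta|\rangle<\infty$. Thus a
control is admissible exactly when $f(t,\zeta(t),\hat\Theta(t))$ is integrable, and
$\mathcal R$ is well defined.

\begin{description}
\item[$(A_4)$] (Recovery) There is a constant $C$ with the following property. For
every variation $(u,\tau)$ with $|\Delta u|\le1$ everywhere and $M\le1$, some
$u'\in\cA$ agrees with $u$ on $[0,\tau]$ and satisfies
$\mathcal R(u',\tau)\ge-C\sqrt M$.
\end{description}
By the Cauchy--Schwarz inequality, $(A_4)$ holds with $u'=u$ under the stronger condition
\begin{description}
\item[$(A_4')$] $|f(t,\zeta,\hat\Theta(t))-\hat f(t)|\le\ell(t)$ for all $\zeta$.
\end{description}
In a pure recursive utility problem $f=0$, and $(A_3)$ and $(A_4')$ are automatic.

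We turn to the linearized equation. Let $\mathbb L$ be the Hilbert space of predictable
$\mathbb V$-valued processes with $\|w\|<\infty$. Let $\mathbb H$ be the Hilbert space
of pairs $(\xi,v)$ with values in $\R^n\times\R^m$, where $\xi$ is
$\mathbb F$-predictable, $v$ is $\mathbb E$-predictable and $\|\xi\|^2+\|v\|^2<\infty$.
Let $\mathcal D\subset\mathbb H$ consist of the pairs for which $\xi$ is an It\^o
process with $\xi(0)=0$ and $\dot\xi\in\mathbb L$. Define
\[
\cT:\mathcal D\to\mathbb L,\qquad\cT(\xi,v)=\dot\xi-\hat F_{\bx}\bxi-\hat F_uv .
\]
So $\cT(\xi,v)=w$ is the linearized forward equation with control $v$ and disturbance
$w$. By (\ref{inc}), $\cT$ is a closed operator. The control constraint enters through
\[
|v|_t=\inf\{s>0:\ |v|\le s,\ \hat u(t)+v/s\in\cU\}\in[0,\infty],\qquad
\gn v=\big\|(|v(\cdot)|_\cdot)^*\big\| .
\]
The function $|\cdot|_t$ is sublinear and lower semicontinuous, so $\gn\cdot$ is
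countably subadditive. Also $\|v\|\le\gn v$. We call $\hat u$ \emph{uniformly interior}
if $\cU$ contains a ball of fixed radius around $\hat u(t)$ a.e. In that case
$|v|_t\le C|v|$.

\begin{description}
\item[$(S)$] (Stabilizability) There is a constant $C$ such that for every
$w\in\mathbb L$ some $(\xi,v)\in\mathcal D$ satisfies $\cT(\xi,v)=w$ and
$\|\xi\|+\gn v\le C\|w\|$.
\end{description}
Stability is the special case in which $v=0$ works for every $w$.

Finally, $\hat u$ is \emph{critical} if for every $\varepsilon>0$ we have
$J(u)\le J(\hat u)+\varepsilon D$ for all variations with $u\in\cA$ and $D$ small
enough. Every optimal control is critical.

\begin{theorem}\label{nec}
Let $\hat u\in\cA$, let $W$ be a compatible weight, and assume $(A_1)$--$(A_4)$ and
$(S)$. Then $(i)$ implies $(ii)$, and under $(A_4')$ they are equivalent.
\begin{description}
\item[$(i)$] The control $\hat u$ is critical.
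\item[$(ii)$] Equations (\ref{adjf})--(\ref{adjb}) have a solution with
$\|\lambda\|_\circ+\|\Pi\|_\circ<\infty$ that satisfies (\ref{mp}).
\end{description}
Every solution as in $(ii)$ satisfies the transversality condition
\begin{equation}\label{tv}
\lim_{T\to\infty}E\Big[\frac{|p(T)|^2+\lambda(T)^2}{W(T)}\Big]=0 .
\end{equation}
It is unique if $\hat u(t)$ lies in the interior of $\cU$ a.e.
\end{theorem}

By (\ref{tv}), $E[(|p(T)|+|\lambda(T)|)\,|\xi(T)|]\to0$ for every process $\xi$ such
that $E[W(T)|\xi(T)|^2]$ is bounded. This includes all bounded processes and all
stabilized solutions of the linearized equation.

The proof uses four lemmas. The first three need only $(A_1)$--$(A_3)$ and the
compatibility of $W$.

\begin{lemma}\label{back}
The solution of the linear equation (\ref{adjf}) satisfies
$\|\lambda\|_\circ+\|\dot\lambda\|_\circ<\infty$. Moreover, there is a constant $C$
such that for every control
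\begin{equation}\label{best}
|\Delta Y(0)|+\|\Delta\Theta\|\le C\,\big\||\Delta\zeta|\wedge1\big\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $\varsigma_0=\varsigma-\hat g_z$. By It\^o's formula and (\ref{W1}), the drift of
$\lambda^2/W$ is
\[
W^{-1}\{2\lambda(\hat f_y+\hat g_y\lambda)-\iota\lambda^2+|\hat f_z-\varsigma_0\lambda|^2+|\hat f_k|^2\}
\le W^{-1}\{-\tfrac{\varepsilon_0}2\lambda^2+C\ell^2\}.
\]
Since $\lambda^2/W\ge0$, localization gives $\|\lambda\|_\circ<\infty$. Also
$|\dot\lambda|\le C(\ell+|\lambda|)$.

Now write $(y,z,k)=\Delta\Theta$, so that $|y|\le2L/\alpha$. Changing first $\zeta$,
then $Z$ and then $Y$ to their hatted values, we get
\[
\Delta g=g_0+(\hat g_z\cdot z+g_1)+\bar g_yy,\qquad
|g_0|\le C(|\Delta\zeta|\wedge1),\qquad\bar g_y\le-\alpha .
\]
The gradient of $g$ is bounded and uniformly continuous. So for each $\varepsilon>0$
there is $C_\varepsilon$ with
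\[
|\bar g_y-\hat g_y|\le\varepsilon+C_\varepsilon|y|,\qquad
|g_1|\le(\varepsilon+C_\varepsilon|y|+C_\varepsilon|z|)|z| .
\]
Let $\Phi(y)=(\cosh\beta y-1)/\beta^2$, with $\beta>0$ to be chosen. Then $\Phi''\ge1$ and
\begin{equation}\label{Phi}
y^2\le2\Phi\le y\Phi',\qquad\Phi'^2\le2\Phi\Phi'',\qquad\beta\Phi\le|\Phi'|\le\Phi''/\beta .
\end{equation}
The drift of $W\Phi(y)$ is $W\mathcal I$, where
\[
\mathcal I\ge\iota\Phi-\bar g_yy\Phi'+\Phi'\varsigma_0\cdot z+\tfrac12\Phi''|z|^2+\tfrac12|k|^2-\Phi'(g_0+g_1).
\]
Here we used $\Phi''\ge1$ for the jump term. By (\ref{W1}) and (\ref{Phi}),
\begin{gather*}
\iota\Phi-\bar g_yy\Phi'\ge(|\varsigma_0|^2+\varepsilon_0)\Phi+\alpha(y\Phi'-2\Phi)-2|\bar g_y-\hat g_y|\Phi,\\
|\varsigma_0|^2\Phi+\Phi'\varsigma_0\cdot z+\tfrac12\Phi''|z|^2
\ge\big(|\varsigma_0|\sqrt\Phi-|z|\sqrt{\Phi''/2}\big)^2 .
\end{gather*}
Put $\mathcal Q=y\Phi'+\Phi''|z|^2$. Since $\varsigma_0$ is bounded, the last square plus
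$\varepsilon_0\Phi+\alpha(y\Phi'-2\Phi)$ is at least $\varepsilon_1\mathcal Q$, where
$\varepsilon_1>0$ does not depend on $\beta$. Therefore
\[
\mathcal I\ge\varepsilon_1\mathcal Q+\tfrac12|k|^2-|\Phi'g_0|-\{2|\bar g_y-\hat g_y|\Phi+|\Phi'g_1|\}.
\]
By (\ref{Phi}), both $2\Phi$ and $|\Phi'||z|$ are at most $\mathcal Q$, both $|y|\Phi$ and
$|\Phi'||z|^2$ are at most $\mathcal Q/\beta$, and
$y\Phi'|z|\le\sqrt{|y|/\beta}\,\mathcal Q$. So the term in braces is at most
\[
\big(2\varepsilon+3C_\varepsilon/\beta+C_\varepsilon\sqrt{2L/(\alpha\beta)}\big)\mathcal Q .
\]
Choose $\varepsilon$ small and then $\beta$ large, so that this is at most
$\varepsilon_1\mathcal Q/2$. For this $\beta$ we have $|\Phi'|\le C|y|$, because $y$ is
bounded. Hence $\mathcal I\ge\varepsilon_2|\Delta\Theta|^2-Cg_0^2$ with
$\varepsilon_2>0$. By localization,
\[
W(0)\Phi(\Delta Y(0))+\varepsilon_2E\int_0^TW|\Delta\Theta|^2dt\le CE[W(T)]+C\|g_0\|^2 .
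\]
By (\ref{W2}) and Lemma \ref{wt}(a), $E[W(T)]\to0$. This proves (\ref{best}).
\end{proof}

Put $\mathcal L=f+\lambda g$. Then $\|\hat{\mathcal L}_\zeta\|_\circ<\infty$, so
\[
J'(\xi,v):=\langle\hat{\mathcal L}_\zeta,(\bxi,v)\rangle
\]
is a bounded linear functional on $\mathbb H$.

\begin{lemma}\label{expand}
For variations with $u\in\cA$, as $D\to0$,
\[
J(u)-J(\hat u)=\langle\hat{\mathcal L}_\zeta,\Delta\zeta1_{[0,\tau]}\rangle+\mathcal R(u,\tau)+o(D).
\]
Under $(A_4')$ we also have $\mathcal R(u,\tau)=o(D)$.
\end{lemma}

\begin{proof}
Take a sequence of variations with $D\to0$. We have
$\||\Delta\zeta|\wedge1\|\le CD$, so $|\Delta Y(0)|+\|\Delta\Theta\|\le CD$ by
(\ref{best}). Thus $\Delta\zeta$, $\Delta\Theta$ and $1_{(\tau,\infty)}$ tend to zero in
the finite measure $Wdt\,dP$. Call a sequence of processes \emph{negligible} if it is
dominated by $C(\ell+|\lambda|)$ and tends to zero in this measure. By dominated
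convergence its norm $\|\cdot\|_\circ$ tends to zero.

Lemma \ref{wt}(b),(c) applied to $\lambda\Delta Y$ gives
$\lambda(0)\Delta Y(0)=\langle\lambda,\Delta g\rangle-\langle\hat{\mathcal L}_\Theta,\Delta\Theta\rangle$.
Since $\Delta h=\lambda(0)\Delta Y(0)+o(D)$, we get $J(u)-J(\hat u)=I_1+I_2+o(D)$, where
\begin{align*}
I_1&=E\int_0^\infty\{\mathcal L(t,\zeta,\Theta)-\mathcal L(t,\zeta,\hat\Theta)
-\hat{\mathcal L}_\Theta\cdot\Delta\Theta\}dt,\\
I_2&=E\int_0^\infty\{\mathcal L(t,\zeta,\hat\Theta)-\hat{\mathcal L}(t)\}dt .
\end{align*}
By the mean value theorem, the integrand of $I_1$ is bounded by $|\Delta\Theta|$ times a
negligible sequence. So $I_1=o(D)$. In the same way, the part of $I_2$ over $[0,\tau]$ is
$\langle\hat{\mathcal L}_\zeta,\Delta\zeta1_{[0,\tau]}\rangle+o(D)$. After $\tau$, the
function $f$ contributes $\mathcal R(u,\tau)$. By $(A_2)$, the contribution of $\lambda g$
is bounded by $C\|\lambda1_{(\tau,\infty)}\|_\circ\|1_{(\tau,\infty)}\|=o(D)$. Under
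$(A_4')$ the same bound, with $\ell$ in place of $\lambda$, applies to $\mathcal R$.
\end{proof}

\begin{lemma}\label{dual}
The space $\mathcal D$ is dense in $\mathbb H$. Let $\Pi$ be predictable with
$\|\Pi\|_\circ<\infty$. Then a version of $\Pi$ solves (\ref{adjb}) if and only if
\begin{equation}\label{dualid}
J'(\xi,v)=\langle\Pi,\cT(\xi,v)\rangle+\langle\hat H_u,v\rangle
\end{equation}
for all $(\xi,v)\in\mathcal D$. It is enough to check this for $v=0$.
\end{lemma}

\begin{proof}
We have $\hat H_\zeta=\hat{\mathcal L}_\zeta+\hat F_\zeta^\top\Pi$. By Lemma \ref{wt}(a),
whatever $v$ is, (\ref{dualid}) is therefore equivalent to
\begin{equation}\label{weak}
\langle G,\xi\rangle=\langle\Pi,\dot\xi\rangle .
\end{equation}
If $\Pi$ solves (\ref{adjb}), then (\ref{weak}) follows from Lemma \ref{wt}(b),(c) applied
to $p\cdot\xi$.

For the converse, let $\chi\in C_c^\infty(0,T)$, let $\vartheta$ be a bounded
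$\F_T$-measurable vector, and put $\mathcal M(t)=E[\vartheta\mid\F_t]$. By the martingale
representation theorem $\mathcal M$ is an It\^o process. Its predictable bracket and
$\sup_{[0,T]}W$ have moments of all orders. Hence $(\chi\mathcal M,0)\in\mathcal D$. If
$\xi^0$ is orthogonal to all such processes, then $\int\chi W\xi^0dt=0$ a.s.\ for all
$\chi$, so $\xi^0=0$. This proves density.

Let $I=\int q\,dB+\iint r\,d\tilde N$. The square root of its predictable bracket at $T$
has mean at most $(E\sup_{[0,T]}W)^{1/2}\|\Pi\|_\circ$. So $\int\chi\,dI$ is an $H^1$
martingale, and $E[\vartheta\cdot\int\chi\,dI]$ is the mean of its bracket with the
bounded martingale $\mathcal M$. Thus (\ref{weak}) for $\xi=\chi\mathcal M$ reads
\[
E\Big[\vartheta\cdot\Big(\int\chi G\,dt-\int\chi'p\,dt-\int\chi\,dI\Big)\Big]=0 .
\]
As $\vartheta$ is arbitrary, $\int\chi'(t)\{p(t)+\int_0^tG\,ds-I(t)\}dt=0$ a.s. Using a
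countable dense family of $\chi$, we see that almost every path of $p+\int_0^\cdot G\,ds-I$
equals a constant for almost all $t$. This constant is $\F_0$-measurable, which gives
(\ref{adjb}).
\end{proof}

The next lemma turns a stabilized solution of the linearized equation into true
trajectories.

\begin{lemma}\label{real}
Assume $(A_1)$ and $(S)$. Let $\cT(\xi,v)=0$ and $\gn v<\infty$. Then there are variations
$(u_\varepsilon,\tau_\varepsilon)$ with $|\Delta u_\varepsilon|\le1$ such that, as
$\varepsilon\downarrow0$,
\[
M_\varepsilon=o(\varepsilon^2),\qquad
\|\Delta\zeta_\varepsilon1_{[0,\tau_\varepsilon]}-\varepsilon(\bxi,v)\|=o(\varepsilon).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a truncated equation.} For $\eta\in(0,1]$ let $P_\eta$ be the projection
onto the closed ball of radius $\eta$ in $\R^{3n+m}$. Put
\[
F^\eta(t,\zeta)=F(t,\hat\zeta(t)+P_\eta\zeta)-\hat F(t)-\hat F_\zeta(t)P_\eta\zeta .
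\]
By $(A_1)$, the global Lipschitz constant of $F^\eta(t,\cdot)$ tends to zero with $\eta$.
By Lemma \ref{wt}, the pairs given by $(S)$ satisfy
$\|\bxi\|+\|\xi^*\|+\gn v\le C\|w\|$.

Set $\zeta^{-1}=0$ and $\zeta^0=\varepsilon(\bxi,v)$. For $i\ge0$ let
$w^i=F^\eta(\zeta^i)-F^\eta(\zeta^{i-1})$, let $(\xi^i,v^i)$ be given by $(S)$ for $w^i$,
and let $\zeta^{i+1}=\zeta^i+(\bxi^i,v^i)$. Fix $\eta$, independently of $\varepsilon$, so
small that $\|w^{i+1}\|\le\frac12\|w^i\|$. By dominated convergence
$\|w^0\|=o(\varepsilon)$. Since $\cT$ is closed, the pair
\[
(\xi_\varepsilon,v_\varepsilon)=\varepsilon(\xi,v)+\sum_{i\ge0}(\xi^i,v^i)
\]
lies in $\mathcal D$ and satisfies
\begin{equation}\label{trunc}
\cT(\xi_\varepsilon,v_\varepsilon)=F^\eta(\bxi_\varepsilon,v_\varepsilon).
\end{equation}
Put $s(t)=|\xi(t)|+|v(t)|_t$ and
$s_\varepsilon(t)=|\xi_\varepsilon(t)|+|v_\varepsilon(t)|_t$. Then
\begin{equation}\label{split}
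s_\varepsilon\le\varepsilon s+\tilde s_\varepsilon,\qquad\text{where }
\|s^*\|<\infty\text{ and }\|\tilde s_\varepsilon^*\|=o(\varepsilon).
\end{equation}

\emph{Step 2: the variation.} Let $\eta'=\eta/(3+\delta)$ and
\[
\tau=\tau_\varepsilon=\inf\Big\{t:\int_0^t1_{\{s_\varepsilon(t')>\eta'\}}dt'>0\Big\},\qquad
u_\varepsilon(t)=\hat u(t)+v_\varepsilon(t)1_{\{|v_\varepsilon(t)|_t\le1\}} .
\]
The process $u_\varepsilon$ takes values in $\cU$. It is $\mathbb E$-predictable, because
its definition does not involve $\tau$. On $[0,\tau)$ we have, a.e.,
$\Delta u_\varepsilon=v_\varepsilon$ and $|(\bxi_\varepsilon,v_\varepsilon)|\le\eta$. There
the projection is inactive, and (\ref{trunc}) says that $\hat X+\xi_\varepsilon$ solves
(\ref{fwd}) with the control $u_\varepsilon$. By pathwise uniqueness
$\Delta X_\varepsilon=\xi_\varepsilon$ on $[0,\tau]$. So $(u_\varepsilon,\tau)$ is a
variation.

\emph{Step 3: the exit mass.} For $\tau<t<\tau+\delta$, the definition of $\tau$ and right
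continuity give $s_\varepsilon^*(t)\ge\max(\eta',|\xi_\varepsilon(\tau)|)$. By Lemma
\ref{wt}(a) and (\ref{split}),
\[
\sqrt{M_\varepsilon}\le C\|s_\varepsilon^*1_{(\tau,\tau+\delta)}\|
\le C\varepsilon\|s^*1_{(\tau,\infty)}\|+o(\varepsilon).
\]
This shows first that $M_\varepsilon\to0$, hence $\|1_{(\tau,\infty)}\|\to0$. Then
$\|s^*1_{(\tau,\infty)}\|\to0$ by dominated convergence, and so
$M_\varepsilon=o(\varepsilon^2)$. Likewise $\|(\bxi,v)1_{(\tau,\infty)}\|\to0$. Together
with $\|(\bxi_\varepsilon,v_\varepsilon)-\varepsilon(\bxi,v)\|=o(\varepsilon)$, this gives
the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
$(i)\Longrightarrow(ii)$: Let $\cT(\xi,v)=0$ and $\gn v<\infty$. Take the variations of
Lemma \ref{real}, and let $u_\varepsilon'$ be given by $(A_4)$. The states of
$u_\varepsilon$ and $u'_\varepsilon$ agree on $[0,\tau_\varepsilon]$. So
$(u'_\varepsilon,\tau_\varepsilon)$ is a variation with $D=O(\varepsilon)$ and
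$\mathcal R\ge-o(\varepsilon)$. By Lemma \ref{expand},
$J(u_\varepsilon')-J(\hat u)\ge\varepsilon J'(\xi,v)-o(\varepsilon)$. Since $\hat u$ is
critical, $J'(\xi,v)\le0$.

For $w\in\mathbb L$ define
\[
\mathfrak s(w)=\sup\{J'(\xi,v):\ \cT(\xi,v)=w,\ \gn v<\infty\}.
\]
We have just shown that $\mathfrak s(0)=0$, and $(S)$ gives $\mathfrak s(w)\ge-C\|w\|$. The
function $\mathfrak s$ is superadditive and positively homogeneous. It is finite, because
$\mathfrak s(w)\le-\mathfrak s(-w)$. By the Hahn--Banach theorem it is dominated by a
linear functional. This functional is bounded below by $-C\|w\|$, hence continuous. So
there is a predictable $\Pi$ with $\|\Pi\|_\circ<\infty$ and
\[
J'(\xi,v)\le\langle\Pi,\cT(\xi,v)\rangle\qquad\text{for all }(\xi,v)\in\mathcal D\text{ with }\gn v<\infty .
\]
Taking $(\pm\xi,0)$ and using Lemma \ref{dual}, we see that $\Pi$ solves (\ref{adjb}). Then
(\ref{dualid}) gives $\langle\hat H_u,v\rangle\le0$ whenever $\gn v<\infty$. For
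$u_0\in\cU$ and an $\mathbb E$-predictable set $O$, the process
$v=1_O(u_0-\hat u)/(1+|u_0-\hat u|)$ has $|v(t)|_t\le1$, so $\gn v<\infty$. Letting $O$
vary, and $u_0$ run through a countable dense subset of $\cU$, we obtain (\ref{mp}).

\medskip
\emph{Transversality and uniqueness.} A solution as in $(ii)$ has
$\|\dot p\|_\circ+\|\dot\lambda\|_\circ<\infty$. So (\ref{tv}) is Lemma \ref{wt}(b) for the
weight $1/W$. If $\hat u$ is interior, (\ref{mp}) means $E[\hat H_u\mid\cE_t]=0$. Then
(\ref{dualid}) determines $\langle\Pi,w\rangle$ on the range of $\cT$, which is all of
$\mathbb L$.

\medskip
$(ii)\Longrightarrow(i)$ under $(A_4')$: Take variations $(u^i,\tau_i)$ with
$0<D_i\to0$, and put
\[
\xi^i=\Delta X^i(\cdot\wedge\tau_i)/D_i,\qquad v^i=\Delta u^i1_{\{|\Delta u^i|\le1\}}/D_i .
\]
By (\ref{W2}) and $(A_1)$, these pairs lie in $\mathcal D$, and $\|\xi^i\|$,
$\|\dot\xi^i\|$, $\|v^i\|$ are bounded. On $[0,\tau_i]$ we have
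$(\bxi^i,v^i)=\Delta\zeta^i/D_i$. There $|\cT(\xi^i,v^i)|$ is at most
$|\Delta\zeta^i|/D_i$ times a bounded factor that tends to zero in measure. A bounded
sequence supported in $(\tau_i,\infty)$ tends weakly to zero. With Lemma \ref{expand} we get
\begin{equation}\label{seq}
\cT(\xi^i,v^i)\to0\ \text{ weakly in }\mathbb L,\qquad
\frac{J(u^i)-J(\hat u)}{D_i}=J'(\xi^i,v^i)+o(1).
\end{equation}
This step uses neither $(S)$ nor $(ii)$. Now (\ref{dualid}) and (\ref{mp}) give
$J'(\xi^i,v^i)\le\langle\Pi,\cT(\xi^i,v^i)\rangle\to0$. So $\hat u$ is critical.
\end{proof}

Condition $(S)$ does not involve $f$. We now show that it is the exact condition for the
conclusion of Theorem \ref{nec} when the control acts through the drift.

\begin{theorem}\label{exact}
Assume $(A_1)$, $(A_2)$ and $h=0$. Let $\hat u$ be a uniformly interior control with
$\hat\sigma_u=0$ and $\hat\theta_u=0$, and let $W$ be a compatible weight. The following are
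equivalent.
\begin{description}
\item[$(a)$] Condition $(S)$ holds.
\item[$(b)$] For every $f$ satisfying $(A_3)$ and $(A_4')$ for which $\hat u$ is admissible
and critical, there is exactly one solution as in Theorem \ref{nec}$(ii)$.
\end{description}
\end{theorem}

\begin{proof}
Theorem \ref{nec} gives $(a)\Rightarrow(b)$. Assume $(b)$. Let
$\Psi:\R^{n+m}\to\R^{n+m}$ be smooth, compactly supported and equal to the identity near
$0$. For $(\xi^0,v^0)\in\mathbb H$ orthogonal to $\ker\cT$, put
\[
f(t,\zeta)=W(t)\,(\xi^0(t),v^0(t))\cdot\Psi(x-\hat X(t),u-\hat u(t)).
\]
Then $\hat f=0$, conditions $(A_3)$ and $(A_4')$ hold, and $\lambda=0$. The functional $J'$
is the inner product with $(\xi^0,v^0)$ in $\mathbb H$. The graph of $\cT$ is weakly closed,
so every weak limit point of the sequence $(\xi^i,v^i)$ in (\ref{seq}) lies in $\ker\cT$.
Hence $J'(\xi^i,v^i)\to0$, and $\hat u$ is critical.

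Identify the dual of $\mathbb L$ through $\langle\cdot,\cdot\rangle$. By Lemma \ref{dual},
the solutions in $(ii)$ are exactly those of $\cT^*\Pi=(\xi^0,v^0)$. So $(b)$ says that
$\cT^*$ is a bijection from its domain onto $(\ker\cT)^\perp$. A closed, densely defined
operator has closed range if and only if its adjoint does \cite[VII.5]{Yo}. Since $\cT^*$ is
also injective, $\cT$ is onto. By the closed graph theorem, for every $w\in\mathbb L$ there
are $(\xi^0,v^0)\in\mathcal D$ and $\Pi$ with
\[
\cT(\xi^0,v^0)=w,\qquad\cT^*\Pi=(\xi^0,v^0),\qquad
\|\xi^0\|+\|v^0\|+\|\Pi\|_\circ\le C\|w\| .
\]

It remains to bound $\gn{v^0}$. By Lemma \ref{dual}, $\Pi$ solves (\ref{adjb}) for the above
$f$, so $\|\dot p\|_\circ\le C\|w\|$. Put $\bar p=p/W$. It\^o's formula and Lemma
\ref{wt}(b) give $\|\bar p^*\|\le C\|w\|$. As $\hat\sigma_u=\hat\theta_u=0$, condition
(\ref{mp}) reads
\[
v^0(s)\,E[W(s)\mid\cE_s]=-E[\hat b_u(s)^\top p(s)\mid\cE_s].
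\]
Fix $t$, and let $Q$ be the probability with density proportional to $W(t)$. By Lemma
\ref{wt}(a), for almost all $s\in((t-\delta)^+,t)$,
\[
|v^0(s)|\le C\,\frac{E[W(t)\bar p^*(t)\mid\cE_s]}{E[W(t)\mid\cE_s]}=CE^Q[\bar p^*(t)\mid\cE_s].
\]
Doob's inequality under $Q$ gives $E[W(t)(v^0)^*(t)^2]\le CE[W(t)\bar p^*(t)^2]$. Integrate
in $t$. Since $\hat u$ is uniformly interior, $\gn{v^0}\le C\|w\|$.
\end{proof}

\section{Application to unstable systems and to optimal consumption}

\subsection{A general criterion}

We assume $(A_1)$ and $(A_2)$. Let $W$ be a compatible weight, and let $\bar\iota\ge0$ be a
constant with $\iota\le\bar\iota$.

\begin{proposition}\label{crit}
Let $\Gamma$ be an $m\times n$ matrix, $\Xi$ an invertible $n\times n$ matrix, and
$k_0>(1+\delta^2)e^{\bar\iota\delta}k_1\ge0$. Suppose that for all $t,\omega,\zeta,\bx$ the
triple $c=F_{\bx}(t,\zeta)\bx+F_u(t,\zeta)\Gamma x$ satisfies
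\begin{equation}\label{lyap}
\iota|\Xi x|^2+2\,\Xi x\cdot\Xi(c^b+c^\sigma\varsigma)+|\Xi c^\sigma|^2+|\Xi c^\theta|^2
\le-k_0|\Xi x|^2+k_1(|\Xi x_1|^2+|\Xi x_2|^2).
\end{equation}
\begin{enumerate}
\item[(a)] If $\Gamma=0$, then $(S)$ holds for every $\mathbb E$ and $\cU$.
\item[(b)] If $\hat u$ is uniformly interior, there is $d>0$ such that $(S)$ holds whenever
$\cE_t\supseteq\F_{(t-d)^+}$ for all $t$.
\item[(c)] Suppose that $\Gamma=0$, or that $\cU=\R^m$ and $\mathbb E=\mathbb F$. Then
$(A_4)$ holds for every $f$ that satisfies $(A_3)$ and
\[
|f(t,\zeta,\hat\Theta(t))-\hat f(t)|\le\ell(t)|\zeta-\hat\zeta(t)|+CW(t)|\zeta-\hat\zeta(t)|^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The left side of (\ref{lyap}) is convex in $c$. So (\ref{lyap}) also holds for any
predictable process $\bar F$ whose values are averages of $F_\zeta(t,\cdot)$. Let $\xi$
vanish before a stopping time $\tau$ and satisfy $\dot\xi=\bar F(\bxi,\Gamma\xi)+w$ after
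$\tau$. After $\tau$, the drift of $W|\Xi\xi|^2$ is at most
\[
W\{-k_0|\Xi\xi|^2+k_1(|\Xi\xi_1|^2+|\Xi\xi_2|^2)+C|\bxi||w|+C|w|^2\}.
\]
Every adapted process $\psi$ satisfies
$\|\psi_1\|^2+\|\psi_2\|^2\le(1+\delta^2)e^{\bar\iota\delta}\|\psi\|^2$. Apply this to
$\psi=\Xi\xi1_{[0,\tau_j)}$, for a localizing sequence $\tau_j$ that makes $\psi$ bounded.
Young's inequality and $j\to\infty$ give
\begin{equation}\label{closed}
\|\xi\|^2\le CE[W(\tau)|\xi(\tau)|^2;\,\tau<\infty]+C\|w\|^2 .
\end{equation}
Taking $\tau=0$, $\xi(0)=0$ and $\bar F=\hat F_\zeta$ proves (a).

For (b), take the same $\xi$. It satisfies $\|\xi^*\|+\|\dot\xi\|\le C\|w\|$. For $d\le1$ let
$v(t)=\Gamma\xi((t-d)^-)$. Then $v$ is $\mathbb E$-predictable and $\gn v\le C\|w\|$. By
(\ref{inc}),
\[
\|\cT(\xi,v)-w\|\le C\|\xi-\xi(\cdot-d)\|\le C\sqrt d\,\|w\|\le\tfrac12\|w\|
\]
for small $d$. Repeat the construction with the error $w-\cT(\xi,v)$, and sum the geometric
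series.

For (c), keep $u'=u$ after $\tau$ if $\Gamma=0$. Otherwise use the feedback
$u'=\hat u+\Gamma\Delta X$ after $\tau$. Then $\xi=\Delta X1_{[\tau,\infty)}$ is of the above
form with $|w|\le C1_{(\tau,\infty)}$. Here $w$ collects the terms coming from the path
before $\tau$ and, if $\Gamma=0$, from $\Delta u$. By (\ref{closed}),
$\|\Delta\zeta1_{(\tau,\infty)}\|^2\le CM$. Hence $u'\in\cA$ and
$|\mathcal R(u',\tau)|\le C(\sqrt M+M)$.
\end{proof}

The classical regime is $\Gamma=0$, $\Xi=I$ and $W=e^{-\kappa t}$, with $\kappa$ large and
$2\alpha>\kappa+\sup|g_z|^2$. The next class needs no lower bound on $\alpha$, although one
control has to stabilize $n$ noisy coordinates.

\begin{corollary}\label{tri}
Let $m=1$, write $x=(x^1,\dots,x^n)$ and put $x^{n+1}=u$. Suppose that $b^i-x^{i+1}$,
$\sigma^i$ and $\theta^i$ depend only on $(t,\omega)$ and the first $i$ coordinates of
$x,x_1,x_2$. For every $\alpha>0$, every uniformly interior $\hat u$ and every compatible
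weight, there is $d>0$ such that $(S)$ holds whenever $\cE_t\supseteq\F_{(t-d)^+}$ for all
$t$. If $\cU=\R$ and $\mathbb E=\mathbb F$, then $(A_4)$ holds for the rewards in Proposition
\ref{crit}(c).
\end{corollary}

\begin{proof}
Write $(x^2,\dots,x^n,u)=A_0x+B_0u$. Choose $\Gamma_0$ so that $A_0+B_0\Gamma_0$ has the
eigenvalues $-1,\dots,-n$, and $\Xi_0$ so that $\Xi_0(A_0+B_0\Gamma_0)\Xi_0^{-1}$ is diagonal.
We use the standard high gain scaling. For $\beta\ge1$ let
\[
D_\beta=\operatorname{diag}(\beta^{-1},\dots,\beta^{-n}),\qquad
\Xi=\Xi_0D_\beta,\qquad\Gamma=\beta^{n+1}\Gamma_0D_\beta .
\]
Then $D_\beta(A_0+B_0\Gamma)=\beta(A_0+B_0\Gamma_0)D_\beta$. The remaining parts of $F_{\bx}$
are lower triangular, so their conjugates by $D_\beta$ are bounded uniformly in $\beta$. The
left side of (\ref{lyap}) is therefore at most
$(C-2\beta)|\Xi x|^2+C(|\Xi x_1|^2+|\Xi x_2|^2)$, with $C$ independent of $\beta$. Take
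$\beta$ large and apply Proposition \ref{crit}.
\end{proof}

\begin{example}
Let $dX=(X+u)dt$, $X_0=0$, $\mathbb E=\mathbb F$, $f=0$, $h(y)=y$ and
$g=-\alpha y+\varphi(x,u)$. Then $J(u)=E\int_0^\infty e^{-\alpha t}\varphi\,dt$ and
$\lambda(t)=e^{-\alpha t}$. If $\alpha>1$, Proposition \ref{crit}(a) applies for every $\cU$,
with $W=e^{-\kappa t}$ and $2<\kappa<2\alpha$.

Now let $\alpha<1$. Choose a smooth nondecreasing $V$ with $|V|\le2$, $V(x)=x$ on $[-1,1]$
and $V'$ compactly supported. Put $\varphi_0=V'(x)(x+u)-\alpha V(x)$ and $\psi=x^2/(1+x^2)$.
For every control, $\int_0^\infty e^{-\alpha t}\varphi_0\,dt=0$.

(1) \emph{Without $(S)$ the maximum principle can fail.} Take $\cU=[0,1]$ and
$\varphi=u-6\psi$. Then $X\ge0$, and $\varphi\le\varphi_0$ for $x\ge0$. So $\hat u=0$ is
optimal. By (\ref{adjb}), $-e^tp(t)$ is a local martingale, and (\ref{mp}) requires
$-e^tp(t)\ge e^{(1-\alpha)t}$. This is impossible, since a positive local martingale is a
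supermartingale. In particular the threshold $1$ obtained above cannot be lowered.

(2) \emph{With $(S)$, Theorem \ref{nec} goes beyond \cite{AO}.} Take $\cU=[-1,1]$ and
$\varphi=\varphi_0-\psi$. Again $\hat u=0$ is optimal. Proposition \ref{crit}(b) applies with
$W=e^{-\alpha t}$ and $\Gamma=-1$, and Theorem \ref{nec} gives $p(t)=-e^{-\alpha t}$. The
perturbation $1_{[0,1]}$ of the control has the derivative process $\xi(T)=(1-e^{-1})e^T$ for
$T\ge1$. So $p(T)\xi(T)\to-\infty$, and the transversality hypothesis of Theorem 4.1 in
\cite{AO} fails.
\end{example}

\subsection{A solvable case: consumption with delayed information}

Consider the cash flow of \cite{AO} with constant coefficients and without a sign constraint,
\[
dX(t)=X(t-\delta)\Big[b_0dt+\sigma_0dB(t)+\int_{\R_0}\gamma(a)\tilde N(dt,da)\Big]-u(t)dt .
\]
Here $n=l=1$, and $u(t)\in\cU=[0,\infty)$ is the consumption rate. The consumer observes
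$\cE_t=\F_{(t-d)^+}$ for some $d>0$. The recursive utility is $Y(0)$, with a driver that
satisfies $(A_2)$ and may penalize debt through $\bx$. Put
$\Sigma^2=\sigma_0^2+\int\gamma^2d\nu$, and assume $0<\Sigma<\infty$. Let $R$ be the
fundamental solution,
\[
R'(t)=b_0R(t-\delta)\ \text{ for }t>0,\qquad R(0)=1,\qquad R(t)=0\ \text{ for }t<0 .
\]
Multiplicative noise is known to limit the lag under which a linear system can be stabilized,
see \cite{ZX} for systems without state delay. Here the limit is explicit.

\begin{theorem}\label{cash}
Let $0<\kappa<2\alpha-\sup|g_z|^2$ and $W=e^{-\kappa t}$, and let $\hat u$ be bounded away
from $0$. Then $(S)$ holds if and only if
\begin{equation}\label{lag}
\Sigma^2e^{-\kappa\delta}\int_0^de^{-\kappa s}R(s)^2ds<1 .
\end{equation}
Thus (\ref{lag}) is equivalent to property $(b)$ of Theorem \ref{exact} for this weight. If
(\ref{lag}) holds and $\hat u$ maximizes $Y(0)$, then the adjoint equations have exactly one
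solution with $\|\Pi\|_\circ<\infty$ and
\[
E[\lambda(t)\hat g_u(t)\mid\cE_t]=E[p(t)\mid\cE_t]\quad\text{a.e.}
\]
It satisfies $e^{\kappa T}E[p(T)^2+\lambda(T)^2]\to0$.
\end{theorem}

\begin{proof}
By Theorems \ref{nec} and \ref{exact}, only the first assertion needs proof. Let $\varrho$
denote the integral in (\ref{lag}). Note that $\|\xi_1\|^2=e^{-\kappa\delta}\|\xi\|^2$.

Assume $(S)$, and let $\cT(\xi,v)=w$ with $w=(0,\sigma_0,\gamma)1_{[0,\delta]}$. The noise
integrand of $\xi$ is $c=(c^\sigma,c^\theta)=(\sigma_0,\gamma)(\xi_1+1_{[0,\delta]})$. Since
$\xi_1=0$ on $[0,\delta]$, we have $\|c\|^2=\|w\|^2+\Sigma^2e^{-\kappa\delta}\|\xi\|^2$. By
variation of constants,
\[
\xi(t)=\int_0^tR(t-s)\Big[-v(s)ds+c^\sigma(s)dB(s)+\int_{\R_0}c^\theta(s,a)\tilde N(ds,da)\Big].
\]
Everything on the right is $\F_{(t-d)^+}$-measurable, except the stochastic integrals over
$((t-d)^+,t]$. Hence $E[\xi(t)^2]\ge\int_{(t-d)^+}^tR(t-s)^2E|c(s)|^2ds$, and so
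\[
\|\xi\|^2\ge\varrho\|c\|^2=\varrho\|w\|^2+\Sigma^2e^{-\kappa\delta}\varrho\|\xi\|^2 .
\]
As $\|\xi\|<\infty$ and $\varrho\|w\|^2>0$, this gives (\ref{lag}).

Conversely, assume (\ref{lag}). Let $\tilde R=\chi R$, where $\chi$ is smooth, compactly
supported and equal to $1$ on $[0,d]$. Choose $\chi$ so that
$\tilde\varrho=\int_0^\infty e^{-\kappa s}\tilde R(s)^2ds$ satisfies
$\Sigma^2e^{-\kappa\delta}\tilde\varrho<1$. Let $w\in\mathbb L$. For a noise integrand $c$
with $\|c\|<\infty$, let $I$ be the It\^o process with $I(0)=0$ and $\dot I=(w^b,c)$. Put
\[
\xi(t)=\int_0^t\tilde R(t-s)dI(s),\qquad v(t)=\int_0^t\psi(t-s)dI(s),
\]
where $\psi(s)=b_0\tilde R(s-\delta)-\tilde R'(s)$ for $s>0$ and $\psi(s)=0$ for $s\le0$. The
stochastic Fubini theorem gives $\dot\xi=(b_0\xi_1-v+w^b,c)$.

By the It\^o isometry, the affine map $c\mapsto(\sigma_0,\gamma)\xi_1+(w^\sigma,w^\theta)$ is
a contraction with constant $(\Sigma^2e^{-\kappa\delta}\tilde\varrho)^{1/2}$. By Young's
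inequality, its value at $c=0$ has norm at most $C\|w\|$. At its fixed point
$\cT(\xi,v)=w$ and $\|\xi\|+\|\dot I\|\le C\|w\|$.

Finally, $\psi$ has bounded variation and is supported in a bounded interval $[d,T_0]$.
Integration by parts gives $v(t)=\int_{[d,T_0]}I((t-s)^-)\,d\psi(s)$ a.e., and this version
of $v$ is $\mathbb E$-predictable. The measure $d\psi$ has total mass zero. So $v^*(t)$ is
bounded by a constant times the oscillation of $I$ on $[t-T_0-\delta,t]$. By (\ref{inc}),
$\gn v\le C\|v^*\|\le C\|\dot I\|\le C\|w\|$.
\end{proof}

For $d\le\delta$ we have $R=1$ on $[0,d]$, and (\ref{lag}) becomes
$\Sigma^2e^{-\kappa\delta}(1-e^{-\kappa d})<\kappa$. In particular, if $g$ does not depend on
$z$ and $d\le\min(\delta,\Sigma^{-2})$, then every optimal consumption rate that is bounded
away from $0$ satisfies the maximum principle, for every discount rate $\alpha>0$ and every
growth rate $b_0$.

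\end{document}
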